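# Order barriers for the smoothed bootstrap under higher order pilot kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smoothed bootstrap can use a signed pilot kernel if the resampled points carry weights, but the known weighting inflates the variance. We ask how much of the sampling law of a kernel density estimator can be reproduced when each of the $n$ resampled points is replaced by an arbitrary random signed measure, drawn independently of the data, whose mean is the pilot. We give a complete answer for the local joint cumulants, for even univariate kernels with exponential tails and a fixed bandwidth ratio. The covariances can be reproduced if and only if the Fourier transform of the pilot is bounded by one in modulus. The third cumulants can be reproduced as well if and only if this bound is strict away from the origin and the pilot has order at most four. The fourth cumulants can be added only for a nonnegative pilot, and only by the classical smoothed bootstrap. We also find the sharp lower bound for the second order error in the variance.

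keywords: **kernel density estimation, smoothed bootstrap, higher order kernel, cumulants, order barrier.**

## 1 Introduction

The smoothed bootstrap adds independent noise to each resampled observation [2, 11]. Unlike the ordinary bootstrap, it detects the bias of a kernel density estimator. The noise density $H$ acts as a pilot kernel, and a pilot of higher order would estimate the bias more accurately. However, such a pilot takes negative values and cannot be sampled.

Two remedies are available. The first is to correct the negativity of the pilot estimate and sample from the result, as in Lee and Young [6]; see also [4]. The resampling mechanism then depends on the whole sample.

The second remedy, due to Yi and Nishiyama [15], keeps the perturbations independent of the data. They draw the noise $\varepsilon$ from a density $g$ and give the perturbed point the weight $H(\varepsilon)/g(\varepsilon)$. The bootstrap mean is then the desired one. Their Appendix A shows that the variance is multiplied by $\int H^2/g$, which exceeds one whenever $H$ changes sign. This leads to the question of this study. Is the loss peculiar to their weights, or must every perturbation with a signed mean distort the sampling law?

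We allow each point to be replaced by any random signed measure with mean $H$. Under the assumptions of Section 2, our contributions are the following.

- We characterize the pilots for which the cumulants up to order two, three and four can be reproduced. The highest possible orders of the pilot are, respectively, unlimited, four and two. The barrier at order four persists under approximate matching with bounded fourth moments.
- We determine the infimum of the second order variance error among schemes that reproduce the covariances. For pilots whose order is a multiple of four, a two-point scheme attains it. Under standard smoothness and bandwidth conditions, this scheme consistently estimates the distribution of the estimation error, bias included.

Choosing auxiliary variables to match second and third moments is the idea of the wild bootstrap [7, 9, 14]. There the variables are scalar, and no kernel order is involved. Replacing points by independent clouds is studied by Gabrielli and Joyce [3] and, with signed clouds allowed, by Lotz and Klatt [8]. Their results concern second order spectra. Our variance construction uses the power complementary filters of signal processing [12]. The collapse at the fourth cumulant resembles Pawula's theorem [10]. We know of no earlier result on the intermediate level, where signed pilots of order four are possible and those of order six are not.

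Section 2 defines the schemes. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Kernel density and generalized smoothed bootstrap

### 2.1 Kernel density estimator and the pilot

**Assumption 1.** *$X_1,\dots,X_n$ are i.i.d. with a bounded density $f$ on $\mathbb R$, which is continuous and positive at the fixed point $x$.*

A kernel has order $L$ if it integrates to one, its moments of orders $1,\dots,L-1$ vanish, and its $L$-th moment does not.

**Assumption 2.** *The kernels $K$ and $H$ are even, have orders $L$ and $L'$, and satisfy $|K(u)|+|H(u)|\le Ce^{-c|u|}$ for some $C,c>0$. Moreover $h\to0$ and $nh\to\infty$.*

This covers bounded kernels with compact support and the Gaussian kernels of all orders. The estimator is

$$\hat f_{K,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),$$

and the pilot estimator $\hat f_{H,b}$ is defined likewise. We write $R(K)=\int K^2$. For a signed measure $\nu$, we write $\|\nu\|$ for its total variation and $\phi_\nu(t)=\int e^{itu}\nu(du)$. Integrable functions are identified with measures.

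### 2.2 Smoothed bootstrap by random measures

A *perturbation for $H$* is a random real signed measure $\Xi$ such that $E\Xi=H$ and, for every $q$, the variable $\int(1+|u|)^q|\Xi|(du)$ has finite moments of all orders.

Let $X_1^*,\dots,X_n^*$ be an ordinary bootstrap sample. Let $\Xi_1,\dots,\Xi_n$ be i.i.d. copies of $\Xi$, independent of the data and the resample. Define

$$\tilde f_\Xi(x)=\frac1{nh}\sum_{i=1}^n\int K\Big(\frac{X_i^*+bu-x}h\Big)\Xi_i(du).$$

The classical smoothed bootstrap is $\Xi=\delta_\varepsilon$ with $\varepsilon\sim H$. The scheme of [15] is $\Xi=\{H(\varepsilon)/g(\varepsilon)\}\delta_\varepsilon$ with $\varepsilon\sim g$. A star on $E$, $P$, $\mathrm{Var}$ or $\mathrm{cum}$ denotes conditioning on the data. Every perturbation gives the bias estimator of [15],

$$\hat B^+(x)=E^*\tilde f_\Xi(x)-\hat f_{H,b}(x)=\int K(u)\{\hat f_{H,b}(x+hu)-\hat f_{H,b}(x)\}du .$$

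Perturbations therefore differ only in their fluctuations. These are described by

$$S_j(t_1,\dots,t_j)=E\prod_{i=1}^j\phi_\Xi(t_i),\qquad t_1+\dots+t_j=0 .$$

We call $\Xi$ *$k$-exact* if $S_j\equiv1$ for $j=2,\dots,k$. The following result, proved in Appendix A, explains the name.

**Proposition 1.** *Under Assumptions 1 and 2, let $b=\gamma h$ for a fixed $\gamma>0$, and let $j\ge2$. Then*

$$(nh)^{j-1}\Big[\mathrm{cum}^*\{\tilde f_\Xi(x+hz_i)\}_{i\le j}-\mathrm{cum}\{\hat f_{K,h}(x+hz_i)\}_{i\le j}\Big]\xrightarrow{p}0$$

*for all $z_1,\dots,z_j\in\mathbb R$ if and only if $S_j\equiv1$.*

**Remark 1.** *The criterion does not depend on $f$, $x$, $K$ or $\gamma$. For the scheme of [15], $S_2=\int H^2/g\ge\|H\|^2$. That scheme is thus never 2-exact when $H$ changes sign.*

## 3 Main result

### 3.1 The cumulants that can be reproduced

**Theorem 1.** *Let $H$ satisfy Assumption 2.*

*(a) A 2-exact perturbation exists if and only if $|\phi_H(t)|\le1$ for all $t$. It can be taken to be $\Xi=H+\xi G$, where $G$ is nonrandom and $\xi=\pm1$ with equal probabilities.*

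*(b) A 3-exact perturbation exists if and only if $|\phi_H(t)|<1$ for all $t\ne0$ and $L'\le4$.*

*(c) A 4-exact perturbation exists if and only if $H\ge0$ almost everywhere. The only one is then $\Xi=\delta_\varepsilon$ with $\varepsilon\sim H$, which is $k$-exact for every $k$.*

The proof, in Appendix B.1, is constructive. The perturbation in (b) is a two-point perturbation plus a filtered random measure with at most three atoms.

The next theorem shows that the barrier in (b) cannot be avoided by approximation. Put

$$e_j=\sup|S_j-1|,\qquad Q=\sup_tE|\phi_\Xi(t)|^4 .$$

**Theorem 2.** *Let $H$ satisfy Assumption 2 with $L'\ge6$. There is $c_H>0$, depending only on $H$, such that every perturbation for $H$ satisfies*

$$e_3+\sqrt{Qe_2}\ \ge\ c_H\,Q^{-2/(L'-4)} .$$

**Remark 2.** *Theorems 1 and 2 concern resamples of size $n$ and perturbations independent of the data. They do not cover the method of [6], or the addition of $\hat B^+$ to an ordinary bootstrap statistic. Nor do they cover other resample sizes. For example, $m=n\int H^2/g$ draws repair the leading variance term in [15], but change the next term from $-f(x)^2/n$ to $-f(x)^2/m$.*

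### 3.2 Comparison of the 2-exact perturbations

Let $\gamma=b/h$ and

$$K_\Xi(v)=\int K(v+\gamma u)\,\Xi(du),\qquad F_\Xi(v)=EK_\Xi(v)^2,\qquad V_i=\frac{X_i-x}h .$$

Then

$$nh\,\mathrm{Var}^*\tilde f_\Xi(x)=\frac1{nh}\sum_{i=1}^nF_\Xi(V_i)-h\{E^*\tilde f_\Xi(x)\}^2. \tag{1}$$

If $\Xi$ is 2-exact, Plancherel's theorem gives $\int F_\Xi=R(K)$. Reflecting $\Xi$ with probability $1/2$ makes $F_\Xi$ even and preserves 2-exactness. These two properties are the analogues of conditions (19) and (20) of [15].

For smooth $f$ and fixed $\gamma$, the mean of the first term in (1) then differs from its counterpart for $\hat f_{K,h}$ by $\frac12h^2f''(x)\Delta_\gamma(\Xi)+o(h^2)$, where

$$\Delta_\gamma(\Xi)=\int v^2F_\Xi(v)\,dv-\int v^2K(v)^2\,dv .$$

The remaining condition of [15], their (21), asks for $\Delta_\gamma=0$. We show that no 2-exact perturbation satisfies it, and we find how close one can get.

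**Theorem 3.** *Under Assumption 2, suppose that $|\phi_H|\le1$, and put $I_H=(\phi_H')^2/(1-\phi_H^2)$. Then $I_H$ is integrable, and for every $\gamma>0$,*

$$\inf_{\Xi\ \text{2-exact}}\Delta_\gamma(\Xi)=\frac{\gamma}{2\pi}\int\phi_K(t/\gamma)^2I_H(t)\,dt>0 .$$

*If $L'$ is a multiple of four, one perturbation $H+\xi G$, with $G$ even, attains the infimum for all $K$ and $\gamma$.*

**Remark 3.** *The classical smoothed bootstrap has $\Delta_\gamma=\gamma^2R(K)\int u^2H(u)\,du$. The infimum grows only like $(\gamma/2\pi)\int I_H$. Thus, when $b/h\to\infty$, this part of the variance error can be reduced from order $b^2$ to order $hb$, even for a nonnegative pilot.*

**Theorem 4.** *Under Assumptions 1 and 2, suppose that $|\phi_H|\le1$ and that $L'$ is a multiple of four. Let $f$ have $L+L'$ bounded continuous derivatives, and let $H$ be $L$ times continuously differentiable with $H^{(L)}\in L^2$. Let $h\asymp n^{-1/(2L+1)}$, $b\to0$ and $b/h\to\infty$. For the minimizing perturbation of Theorem 3,*

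$$\sup_y\Big|P^*\{\tilde f_\Xi(x)-\hat f_{H,b}(x)\le y\}-P\{\hat f_{K,h}(x)-f(x)\le y\}\Big|=O_p\big(b^{L'}+(h/b)^{L+1/2}+hb\big).$$

*For $b\asymp h^{(2L-1)/(2L+3)}$, the bound is $O_p(n^{-2/(2L+3)})$.*

**Remark 4.** *For the classical smoothed bootstrap, the same calculation gives $b^2+(h/b)^{L+1/2}$, whose best order is $n^{-2/(2L+5)}$. The scheme of [15] with a signed pilot has the wrong limiting variance. We do not claim that the rate in Theorem 4 is optimal among methods outside our class.*

## 4 Examples

We illustrate the results through two questions.

Q1. What do the theorems say about the usual Gaussian pilots?

Q2. Why is order four special?

### 4.1 Q1: Gaussian pilots

The Gaussian kernel of order $L'$ [13] has

$$\phi_H(t)=e^{-t^2/2}\sum_{j<L'/2}\frac{(t^2/2)^j}{j!},$$

which lies in $(0,1)$ for $t\ne0$. Theorem 1 gives Table 1.

Table 1: Cumulants that some perturbation reproduces simultaneously, for Gaussian pilots.

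| Order of the pilot | Second | Third | Fourth and higher |
|---|---|---|---|
| $2$ | yes | yes | yes |
| $4$ | yes | yes | no |
| $6,8,\dots$ | yes | no | no |

The simulations of [15] use the pilot of order four. For this pilot $\|H\|^2\approx1.30$, so their weights inflate the leading variance by at least 30%, whatever $g$ is. The perturbation of Theorem 3 removes the inflation. It is given by

$$\phi_G(t)=\{1-(1+t^2/2)^2e^{-t^2}\}^{1/2}.$$

Its implementation requires two precomputed functions, $K_H$ and $K_G$, and one random sign per resampled point.

### 4.2 Q2: An identity behind order four

Let $\zeta$ be standard normal and consider $\phi_\Xi(t)=\exp(-\zeta t^2-t^4)$. Its mean $e^{-t^4/2}$ is the transform of a kernel of order four. Direct calculation gives $S_2=1$ and

$$S_3(r,s,t)=\exp\big\{\tfrac12(r^2+s^2+t^2)^2-(r^4+s^4+t^4)\big\}.$$

The exponent vanishes when $r+s+t=0$, by Candido's identity. This measure violates our moment conditions, since $E\phi_\Xi(t)^4=e^{4t^4}$, so it is only an illustration. Theorem 1(b) shows that the same cancellation can be achieved within the moment conditions, and for every fourth order pilot with $|\phi_H|<1$ away from the origin.

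## 5 Conclusions

A signed pilot need not distort the variance of the smoothed bootstrap. Among $n$-out-of-$n$ schemes with independent, data-free perturbations, the covariances can be reproduced with pilots of any order, the third cumulants up to order four, and the fourth cumulants only without negativity. Our higher order statements concern cumulants. We have not derived Edgeworth expansions or coverage errors for the 3-exact schemes. These, the sharpness of the exponent in Theorem 2, and the multivariate case are left for further work.

## References

[1] W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. II*. Wiley, 2nd edition, 1971.

[2] B. Efron. Bootstrap methods: another look at the jackknife. *The Annals of Statistics*, 7:1–26, 1979.

[3] A. Gabrielli and M. Joyce. Two-point correlation properties of stochastic "cloud processes". arXiv:0711.0270, 2007.

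[4] P. Hall and R. D. Murison. Correcting the negativity of high-order kernel density estimators. *Journal of Multivariate Analysis*, 47:103–122, 1993.

[5] Y. Katznelson. *An Introduction to Harmonic Analysis*. Cambridge University Press, 3rd edition, 2004.

[6] S. Lee and G. A. Young. Practical higher-order smoothing of the bootstrap. *Statistica Sinica*, 4:445–459, 1994.

[7] R. Y. Liu. Bootstrap procedures under some non-i.i.d. models. *The Annals of Statistics*, 16:1696–1708, 1988.

[8] L. Lotz and M. A. Klatt. Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803, 2026.

[9] E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *The Annals of Statistics*, 21:255–285, 1993.

[10] R. F. Pawula. Approximation of the linear Boltzmann equation by the Fokker–Planck equation. *Physical Review*, 162:186–188, 1967.

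[11] B. W. Silverman and G. A. Young. The bootstrap: to smooth or not to smooth? *Biometrika*, 74:469–479, 1987.

[12] P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

[13] M. P. Wand and W. R. Schucany. Gaussian-based kernels. *Canadian Journal of Statistics*, 18:197–204, 1990.

[14] C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *The Annals of Statistics*, 14:1261–1295, 1986.

[15] K. Yi and Y. Nishiyama. Smoothed bootstrapping kernel density estimation under higher order kernel. KIER Discussion Paper 1081, Kyoto University, 2022.

## A The cumulants of $\hat f_{K,h}$ and $\tilde f_\Xi$

We prove Proposition 1. For a bounded integrable function $F$, the average $(nh)^{-1}\sum_iF(V_i)$ has mean $\int F(v)f(x+hv)\,dv$ and variance at most $\|f\|_\infty R(F)/(nh)$. It therefore converges in probability to $f(x)\int F$.

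With $V_i^*=(X_i^*-x)/h$, we have

$$nh\,\tilde f_\Xi(x+hz)=\sum_{i=1}^nK_{\Xi_i}(V_i^*-z),$$

a sum of conditionally i.i.d. terms. Note that $|K_\Xi|\le\|K\|_\infty\|\Xi\|$ and $\int|K_\Xi|\le\|K\|\,\|\Xi\|$. Hence each joint conditional moment of one term, at several values of $z$, has the form $n^{-1}\sum_iF(V_i)$ with $F$ bounded and integrable. Each such moment is $O_p(h)$.

A joint cumulant equals the top moment plus a linear combination of products of at least two moments. These products are $O_p(h^2)$. Thus

$$(nh)^{j-1}\mathrm{cum}^*\{\tilde f_\Xi(x+hz_i)\}_{i\le j}\xrightarrow{p}f(x)c_\Xi(z),\qquad c_\Xi(z)=E\int\prod_{i=1}^jK_\Xi(v-z_i)\,dv .$$

The same expansion, with population moments, gives the limit $f(x)c_{\delta_0}(z)$ for $\hat f_{K,h}$.

The function $c_\Xi$ is continuous and invariant under a common shift of the $z_i$. We have

$$\int e^{-itv}K_\Xi(v)\,dv=\phi_K(t)\phi_\Xi(\gamma t). \tag{2}$$

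Setting $z_j=0$, the Fourier transform of $c_\Xi$ in $z_1,\dots,z_{j-1}$ is therefore

$$S_j(\gamma t_1,\dots,\gamma t_j)\prod_{i=1}^j\phi_K(t_i),\qquad t_j=-t_1-\dots-t_{j-1}.$$

Since $\phi_K$ is analytic and $\phi_K(0)=1$, the product is nonzero almost everywhere. As $S_j$ is continuous, $c_\Xi=c_{\delta_0}$ if and only if $S_j\equiv1$. ∎

## B Proof of Results

Let $\mathcal M_d$ be the class of real signed measures $\nu$ on $\mathbb R^d$ with $\int e^{\alpha|u|}|\nu|(du)<\infty$ for some $\alpha>0$. The function $\phi_H$ is real and even, and we put $A=1-\phi_H^2$. For every perturbation, $\phi_\Xi(-t)=\overline{\phi_\Xi(t)}$, so $S_2(t,-t)=E|\phi_\Xi(t)|^2$.

On the plane $\Pi=\{r+s+t=0\}$ we use the coordinates $(s,t)$. The symbol $\mathrm{Sym}$ denotes the average over the six permutations of $(r,s,t)$, and $\sum_{\rm cyc}$ the sum over the three cyclic ones.

### B.1 Proof of Theorem 1

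We need three lemmas.

**Lemma 1.** *Let $\omega$ be a rational function without real poles, with $\omega(-t)=\overline{\omega(t)}$ for real $t$ and a finite nonzero limit at infinity. Suppose that $U=A/|\omega|^2$ extends to a positive continuous function on $\mathbb R$. Then $\inf U>0$. For $0\le\epsilon<\inf U$, there is $G\in\mathcal M_1$ with $\phi_G=\omega\sqrt{U-\epsilon}$.*

*Proof.* Call a function *regular* if it is analytic in some strip $|\mathrm{Im}\,t|<\alpha$ and has uniformly bounded $L^2$ norms on the horizontal lines of that strip. By the Paley–Wiener theorem [5, Section VI.7], these are exactly the transforms of functions $v$ with $e^{\alpha'|u|}v(u)\in L^2$ for some $\alpha'>0$. Such a $v$ has an exponential moment.

The function $\phi_H$ is regular. It is also bounded and tends uniformly to zero at infinity in a narrow strip. Since $|\omega(t)|^2=\omega(t)\omega(-t)$ is rational and the real singularities of $U$ are removable, $U$ is analytic in a narrow strip. For large $|t|$ in this strip,

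$$U=U_\infty+O(|t|^{-1})+O(|\phi_H|^2),\qquad U_\infty=\omega(\infty)^{-2}>0 .$$

Hence $\inf_{\mathbb R} U>0$ and $U-U_\infty$ is regular. Moreover $\mathrm{Re}(U-\epsilon)>0$ in a narrower strip, where

$$\big|\sqrt{U-\epsilon}-\sqrt{U_\infty-\epsilon}\,\big|\le|U-U_\infty|/\sqrt{U_\infty-\epsilon}.$$

Since $\omega=\omega(\infty)+O(|t|^{-1})$, the function $\omega\sqrt{U-\epsilon}$ is a constant plus a regular function. It is the transform of a multiple of $\delta_0$ plus a function with an exponential moment. This measure is real by Hermitian symmetry. ∎

**Lemma 2.** *Let $\nu\in\mathcal M_2$, and let $\ell$ be a nonzero real linear form such that $\phi_\nu=0$ on $\{\ell=0\}$. Then $\phi_\nu=i\ell\,\phi_{\nu'}$ for some $\nu'\in\mathcal M_2$.*

*Proof.* After a linear change of variables, $\ell(s,t)=s$. Then

$$\phi_\nu(s,t)=\int(e^{isu_1}-1)e^{itu_2}\,d\nu=is\int\Big(\int_0^{u_1}e^{isy}dy\Big)e^{itu_2}\,d\nu .$$

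The last integral is the transform of a real measure whose exponential moment of order $\alpha$ is at most $\int|u_1|e^{\alpha|u|}d|\nu|$. This is finite for small $\alpha$. ∎

**Lemma 3.** *Let $\tau\in\mathcal M_2$, and let $\rho\in\mathcal M_1$ be a probability measure. Suppose that $\delta_0$ and both marginals of $|\tau|$ are bounded by a multiple of $\rho$. For every $\epsilon>0$ there is a centered random measure $Y$ such that*

$$E\phi_Y(s)\phi_Y(t)=\epsilon\phi_\rho(s+t),\qquad E\phi_Y(r)\phi_Y(s)\phi_Y(t)=\mathrm{Sym}\,\phi_\tau\quad\text{on }\Pi .$$

*It has at most three atoms, with bounded weights and with locations having an exponential moment.*

*Proof.* Let $\xi_1,\xi_2$ be independent fair signs, independent of all locations. If $\tau=0$, take $Y=\sqrt\epsilon\,\xi_1\delta_u$ with $u\sim\rho$.

Otherwise let $(u_1,u_2)\sim|\tau|/\|\tau\|$, and let $\varsigma=\pm1$ be the value of $d\tau/d|\tau|$ at $(u_1,u_2)$. Let $\pi$ be the sum of $\delta_0$ and the laws of $u_1$ and $u_2$. Then $\pi\le c\rho$ for some $c$. Choose $y$ so large that

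$$\eta=\frac{\|\tau\|}{6y^3}<1,\qquad c\eta y^2<\epsilon .$$

We can write $\epsilon\rho-\eta y^2\pi=a\rho'$, where $a>0$ and $\rho'$ is a probability measure. By an independent choice, set

$$Y=\begin{cases}y\,(\xi_1\delta_{u_1}+\xi_2\delta_{u_2}+\varsigma\xi_1\xi_2\delta_0)&\text{with probability }\eta,\\[2pt] \sqrt{a/(1-\eta)}\;\xi_1\delta_u,\quad u\sim\rho',&\text{with probability }1-\eta.\end{cases}$$

Given the locations, the signs $\xi_1,\xi_2,\varsigma\xi_1\xi_2$ are centered and uncorrelated. So the second moment is the transform of $\eta y^2\pi+a\rho'=\epsilon\rho$ at $s+t$. The only nonzero third moments of the signs are those containing all three, and they equal $\varsigma$. So the third moment is $6\eta y^3\,\mathrm{Sym}\,\phi_\tau/\|\tau\|=\mathrm{Sym}\,\phi_\tau$. ∎

**Part (a).** Necessity follows from $|\phi_H|^2=|E\phi_\Xi|^2\le E|\phi_\Xi|^2=1$.

Conversely, suppose that $A\ge0$. Since $A$ is analytic, even and tends to one, it has finitely many real zeros $t_j$. They are symmetric about the origin and have even multiplicities $2k_j$. Put

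$$N=\sum_jk_j,\qquad p(t)=\prod_j\{i(t-t_j)\}^{k_j},\qquad\omega(t)=\frac{p(t)}{(1+i\theta t)^N}, \tag{3}$$

where $\theta>0$ is arbitrary. Lemma 1 with $\epsilon=0$ gives $G\in\mathcal M_1$ with $|\phi_G|^2=A$. Then $\Xi=H+\xi G$ has mean $H$, and $E|\phi_\Xi|^2=\phi_H^2+A=1$.

**Part (b), necessity.** Let $\Xi$ be 3-exact. By (a), $|\phi_H|\le1$. Suppose that $\phi_H(t_0)=\sigma\in\{-1,1\}$ for some $t_0\ne0$. Then $E|\phi_\Xi(t_0)-\sigma|^2=0$, and so

$$1=S_3(s,-s-t_0,t_0)=\sigma E\phi_\Xi(s)\overline{\phi_\Xi(s+t_0)}.$$

It follows that $E|\phi_\Xi(s+t_0)-\sigma\phi_\Xi(s)|^2=0$. Thus $|\phi_H|$ has period $t_0$, contrary to the Riemann–Lebesgue lemma. Finally, $L'\ge6$ is excluded by Theorem 2, whose proof is independent of this one. Since $H$ is even, $L'$ is even, and so $L'\le4$.

**Part (b), sufficiency.** Let $l=L'/2\in\{1,2\}$, and now put

$$\omega(t)=\frac{it}{1+it}\quad(l=1),\qquad\omega(t)=\frac{t^2}{1+t^2}\quad(l=2).$$

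In both cases $\omega=\phi_\Omega$ for some $\Omega\in\mathcal M_1$, and

$$1/\omega(t)=1-(-it)^{-l}. \tag{4}$$

The only real zero of $A$ is the origin, with multiplicity $2l$. Hence Lemma 1 applies. Fix $0<\epsilon<\inf U$ and let $\phi_G=\omega\sqrt{U-\epsilon}$. We look for a perturbation

$$\Xi=H+\xi G+\Omega*Y, \tag{5}$$

where $Y$ is independent of $\xi$ and is given by Lemma 3 for an even $\rho$. The measures $\rho$ and $\tau$ are to be chosen. Any such $\Xi$ has mean $H$ and satisfies the moment conditions.

*Step 1: the equation for $\tau$.* Put

$$\Gamma(s,t)=\phi_G(s)\phi_G(t)+\epsilon\omega(s)\omega(t),\qquad w=\omega(r)\omega(s)\omega(t).$$

The centered function $Z=\phi_\Xi-\phi_H$ satisfies

$$EZ(s)Z(t)=\Gamma(s,t)-\epsilon\omega(s)\omega(t)\{1-\phi_\rho(s+t)\},$$

$$EZ(r)Z(s)Z(t)=w\,\mathrm{Sym}\,\phi_\tau\quad\text{on }\Pi .$$

Since $\Gamma(t,-t)=A(t)$, the perturbation is 2-exact. Define

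$$D=1-\phi_H(r)\phi_H(s)\phi_H(t)-\sum_{\rm cyc}\phi_H(r)\Gamma(s,t).$$

Expanding $S_3$ shows that $S_3\equiv1$ provided that, where $rst\ne0$,

$$\mathrm{Sym}\,\phi_\tau=\frac Dw+\epsilon\sum_{\rm cyc}\frac{\phi_H(r)\{1-\phi_\rho(r)\}}{\omega(r)}. \tag{6}$$

The remaining points of $\Pi$ are covered by continuity.

*Step 2: division of $D$.* Each term of $D$ is a multiple of $\phi_{\nu_1}(s)\phi_{\nu_2}(t)\phi_{\nu_3}(-s-t)$ with $\nu_i\in\mathcal M_1$. So $D$ is the transform of a measure in $\mathcal M_2$. It is symmetric in $(r,s,t)$. On the line $r=0$ it equals $A(s)-\Gamma(s,-s)=0$, because $\omega(0)=\phi_G(0)=0$.

If $l=2$, the functions $\phi_H$, $\phi_G$ and $\omega$ are even. Write $s=\sigma-r/2$ and $t=-\sigma-r/2$. Changing the sign of $r$ sends $(r,s,t)$ to $(-r,-t,-s)$, which leaves $D$ unchanged. Hence $D$ is even in $r$ and vanishes to second order at $r=0$.

In both cases, therefore, $D$ vanishes to order $l$ on each of the lines $r=0$, $s=0$ and $t=0$. Lemma 2 can be applied successively, up to $l$ times for each line. Indeed, at each stage the current quotient vanishes on the required line away from the origin, and so on the whole line by continuity. Together with (4), this gives

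$$D/w=\phi_{\tau_0},\qquad\tau_0\in\mathcal M_2 .$$

The function $\phi_{\tau_0}$ is symmetric on $\Pi$, and $\tau_0$ does not depend on $\rho$.

*Step 3: the choice of $\rho$.* Lemma 3 requires $\rho$ to dominate the marginals of $|\tau|$, while (6) makes $\tau$ depend on $\rho$. We resolve this by giving $\rho$ a sufficiently slow exponential tail.

Add $\delta_0$, the marginals of $|\tau_0|$ and their reflections, and normalize the sum to an even probability measure $\rho_0\in\mathcal M_1$. Choose $\alpha>0$ such that $|H(u)|\le Ce^{-2\alpha|u|}$ and $\int e^{\alpha|u|}d\rho_0<\infty$. Put

$$\rho(du)=\tfrac12\rho_0(du)+\tfrac\alpha4e^{-\alpha|u|}du,\qquad d_0=H-H*\rho .$$

The function $d_0$ is even and has integral zero. The inequality $e^{-\alpha|u-y|}\le e^{-\alpha|u|}e^{\alpha|y|}$ gives $|d_0(u)|\le C'e^{-\alpha|u|}$.

Let $d_j(u)=\int_{-\infty}^ud_{j-1}$ for $j=1,2$. Then $d_1$ is odd and $O(e^{-\alpha|u|})$. It has integral zero, so $d_2$ is also $O(e^{-\alpha|u|})$. Moreover $\phi_{d_j}=(-it)^{-j}\phi_{d_0}$. By (4), the function $\lambda=d_0-d_l$ satisfies

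$$\phi_\lambda=\phi_H(1-\phi_\rho)/\omega,\qquad|\lambda(u)|\le C''e^{-\alpha|u|}.$$

Consequently

$$\tau=\tau_0+3\epsilon\,\lambda\otimes\delta_0$$

solves (6). Both marginals of $|\tau|$, and $\delta_0$, are bounded by a multiple of $\rho$. Lemma 3 now supplies $Y$, and (5) is 3-exact.

**Part (c).** If $\Xi$ is 4-exact, then

$$E|\phi_\Xi(s)\phi_\Xi(t)-\phi_\Xi(s+t)|^2=S_4(s,t,-s,-t)-2\,\mathrm{Re}\,S_3(s,t,-s-t)+S_2(s+t,-s-t)=0 .$$

Almost surely, $\phi_\Xi(s+t)=\phi_\Xi(s)\phi_\Xi(t)$ for all rational $s,t$, and hence for all real $s,t$. Also $\phi_\Xi(0)=1$ almost surely, since its mean and second moment both equal one.

A bounded continuous function with these properties is $e^{it\varepsilon}$ for a real $\varepsilon$. Thus $\Xi=\delta_\varepsilon$, and $H=E\Xi$ is the density of $\varepsilon$. Conversely, $\delta_\varepsilon$ has $S_j\equiv1$ for every $j$. ∎

### B.2 Proof of Theorem 2

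Write $\phi=\phi_\Xi$. We have $Q\ge1$ and $0\le S_2\le\sqrt Q$. Therefore $e_2\le Q$, and so $e_2\le\sqrt{Qe_2}$. Also

$$E|\phi(r)-1|^2\le e_2+2|1-\phi_H(r)|$$

and

$$E\phi(s)\overline{\phi(s+r)}=S_3(s,-s-r,r)-E\big[\phi(s)\overline{\phi(s+r)}\{\phi(r)-1\}\big].$$

By Hölder's inequality, the last expectation has modulus at most $\sqrt Q\,\{e_2+2|1-\phi_H(r)|\}^{1/2}$. It follows that

$$|\phi_H(s+r)-\phi_H(s)|^2\le E|\phi(s+r)-\phi(s)|^2\le2e_3+4\sqrt{Qe_2}+2\sqrt{2Q|1-\phi_H(r)|}.$$

Fix $s$ with $\phi_H'(s)\ne0$. There are positive $c_1,c_2,r_0$, depending only on $H$, such that for $0<r\le r_0$,

$$c_1r^2\le2e_3+4\sqrt{Qe_2}+c_2\sqrt Q\,r^{L'/2}.$$

Since $L'/2>2$, we can choose $c_3\in(0,r_0]$ with $c_2c_3^{L'/2-2}\le c_1/2$. For $r=c_3Q^{-1/(L'-4)}$, the last term is at most $c_1r^2/2$. The theorem follows with $c_H=c_1c_3^2/8$. ∎

### B.3 Proof of Theorem 3

Let $\Xi$ be 2-exact. By (2) and Plancherel's theorem,

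$$\int v^2F_\Xi(v)\,dv=\frac1{2\pi}\int E\Big|\frac d{dt}\{\phi_K(t)\phi_\Xi(\gamma t)\}\Big|^2dt .$$

The cross term has mean zero because $E|\phi_\Xi|^2$ is constant. Hence

$$\Delta_\gamma(\Xi)=\frac\gamma{2\pi}\int\phi_K(t/\gamma)^2E|\phi_\Xi'(t)|^2dt. \tag{7}$$

The centered function $Z=\phi_\Xi-\phi_H$ has $E|Z|^2=A$, so $A'=2\,\mathrm{Re}\,E\bar ZZ'$. Away from the finitely many zeros of $A$, the Cauchy–Schwarz inequality gives

$$E|\phi_\Xi'|^2=(\phi_H')^2+E|Z'|^2\ge(\phi_H')^2+\frac{(A')^2}{4A}=I_H .$$

This proves the lower bound. The function $I_H$ is locally bounded, because the zeros of $A$ have multiplicity at least two. It is integrable, because $A\to1$ and $\phi_H'\in L^2$. It is positive almost everywhere, so the bound is positive.

For the upper bound, take the two-point perturbation built from (3). Between consecutive zeros of $A$, the function $\phi_G$ is a constant of modulus one times $\sqrt A\,e^{-iN\arctan\theta t}$. Since $A\le1$,

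$$E|\phi_\Xi'|^2=(\phi_H')^2+|\phi_G'|^2\le I_H+N^2\theta^2 .$$

By (7), $\Delta_\gamma$ exceeds the lower bound by at most $\gamma^2N^2\theta^2R(K)$. Let $\theta\to0$.

Finally, the zero of $A$ at the origin has multiplicity $L'$, and the other zeros occur in pairs. If four divides $L'$, then $N$ is even. We may then apply Lemma 1 with $\omega=p(t)/(1+t^2)^{N/2}$, which is real and even. The resulting $\phi_G$ is real and even, and $E|\phi_\Xi'|^2=I_H$ almost everywhere. ∎

## C Rate of approximation and pilot bandwidth

We prove Theorem 4. Note that $(nh)^{-1/2}\asymp h^L=O(hb)$.

*The means.* Write $K_h=K(\cdot/h)/h$, and similarly for $H_b$. The true bias is $B(x)=(K_h-\delta_0)*f(x)$. Taylor's formula with integral remainder gives

$$\|(K_h-\delta_0)*\psi\|_p\le Ch^L\|\psi^{(L)}\|_p,\qquad p=2,\infty,$$

and the analogous bound for $H_b$. Hence, as in [15, Theorem 2],

$$E\hat B^+(x)-B(x)=(K_h-\delta_0)*(H_b-\delta_0)*f(x)=O(h^Lb^{L'}),$$

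$$\mathrm{Var}\,\hat B^+(x)\le n^{-1}\|f\|_\infty\|(K_h-\delta_0)*H_b\|_2^2=O\big(n^{-1}h^{2L}b^{-2L-1}\big).$$

Therefore

$$\sqrt{nh}\,\{\hat B^+(x)-B(x)\}=O_p\big(b^{L'}+(h/b)^{L+1/2}\big). \tag{8}$$

*The variances.* For the minimizing perturbation, $F_\Xi=K_H^2+K_G^2$ is even, is bounded uniformly in $\gamma$, and has integral $R(K)$. Theorem 3 gives $\int v^2F_\Xi=O(\gamma)$. The first term of (1) thus has mean $f(x)R(K)+O(h^2\gamma)$ and variance $O((nh)^{-1})$. It equals $f(x)R(K)+O_p(hb)$.

Also $E^*\tilde f_\Xi(x)=\hat f_{H,b}(x)+\hat B^+(x)=f(x)+O_p(b^2)$. It follows that

$$nh\,\mathrm{Var}^*\tilde f_\Xi(x)=f(x)R(K)-hf(x)^2+O_p(hb),$$

whereas

$$nh\,\mathrm{Var}\,\hat f_{K,h}(x)=f(x)R(K)-hf(x)^2+O(h^2).$$

The two normalized variances have the same positive limit and differ by $O_p(hb)$.

*The distributions.* The summands $K(V_i)$ and $K_{\Xi_i}(V_i^*)$ are bounded by a constant independent of $n$. By the Berry–Esseen theorem [1, Section XVI.5], a sum of i.i.d. variables bounded by $C$ is within a multiple of $C/\sigma$ of the matching normal law in Kolmogorov distance, where $\sigma^2$ is the variance of the sum. Each of our two distributions is therefore within $O_p((nh)^{-1/2})$ of the normal law with its own mean and variance.

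By (8) and the variance comparison, these two normal laws are within $O_p(b^{L'}+(h/b)^{L+1/2}+hb)$ of each other. This proves the first assertion.

For $b\asymp h^{(2L-1)/(2L+3)}$, both $hb$ and $(h/b)^{L+1/2}$ have order $h^{(4L+2)/(2L+3)}\asymp n^{-2/(2L+3)}$. The term $b^{L'}$ is no larger, since $L'\ge4$ and $4(2L-1)\ge4L+2$. ∎
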